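# Quantum Tilted Loss of Shallow Invertible Circuits: Optimal Linear Shot Complexity for Commuting Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known shot bound for the quantum tilted loss $\gamma^{-1}\log\mathrm{Tr}(e^{\gamma O}\rho)$ is exponential in the number $n$ of qubits when $O$ is extensive and the tilt $\gamma\neq0$ is fixed. We replace it by the optimal bound $\Theta(n\varepsilon^{-2}\log(1/\delta))$, for small additive error $\varepsilon$ and failure probability $\delta$, under two assumptions. The state is prepared by a constant-depth circuit of known layout whose unknown gates are unitaries or noisy channels with bounded linear inverses. The observable is a sum of commuting terms of bounded total strength at each qubit. The fixed tilt and the connectivity are arbitrary. The estimator uses only random single-qubit Pauli measurements, but its classical post-processing is not efficient in general. At sufficiently strong constant tilt, exponentially many shots can be necessary if only the computational basis is measured, if the gates are not invertible, or if the terms do not commute.

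## Introduction

A variational quantum algorithm learns about its objective through measurements, so the choice of objective is also a choice of statistical problem. Besides the mean energy used in VQE and QAOA [1, 2], several objectives reward rare low-energy outcomes, notably CVaR and the Gibbs objective [3, 4]. Qiu, Lumbreras, Li and Rebentrost [5] study these through the Quantum Tilted Loss (QTL),

$$L_\gamma(O,\rho)=\frac1\gamma\log Z_\gamma,\qquad Z_\gamma=\mathrm{Tr}(e^{\gamma O}\rho).$$

For a diagonal observable of spectral width $\Delta$, their finite-shot theorem gives additive error $\varepsilon$ from

$$\tilde O\!\left(\frac{(e^{|\gamma|\Delta}-1)^2}{\gamma^2\varepsilon^2}\log\frac1\delta\right)\tag{1}$$

shots. This bound is the statistical side of their trainability–estimability trade-off. For an extensive cost it is exponential in $n$ at every fixed tilt.

Existing techniques leave this dependence in place. A variance-sensitive analysis halves the exponent, as in recent work on entropic reinforcement learning [6], and one can adapt the tilt to a shot budget [7]. Shallow-circuit states can be learned in trace distance [8–10], but trace distance $\eta$ guarantees only an error of order $\eta\|e^{\gamma O}\|$ in $Z_\gamma$, and $\|e^{\gamma O}\|/Z_\gamma$ can be exponentially large. Closest to our goal are two relative-error results. One estimates purities of one-dimensional states from local measurements [11]. The other computes product observables near the identity for known shallow circuits [12].

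We show that for shallow circuits the exponential price of tilting is set by the size of a light cone. Our contributions are as follows.

- **Linear shot complexity.** For constant-depth circuits with known layout and boundedly invertible gates, and for commuting costs of bounded local strength, $O(n\varepsilon^{-2}\log(1/\delta))$ shots estimate QTL at any fixed tilt. The same holds for each parameter-shift derivative. No correlation decay is assumed for the tilted distribution.
- **Matching lower bounds.** This rate is optimal even for joint measurements on all copies. An exponential dependence on the tilt times the light-cone size is also unavoidable.
- **Limits of the result.** We give exponential lower bounds for computational-basis data, for non-invertible gates, and for non-commuting costs. In particular, measuring a diagonal observable in its own basis can be exponentially suboptimal for estimating its tilted loss.

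## Definitions and properties

**Circuits.** A *layout* of depth $D\ge1$ is a sequence of $D$ partitions of the $n$ qubits into singletons and pairs. A circuit places a quantum channel $g$ on each block. It is *$\Lambda$-invertible*, with $\Lambda\geq 1$, if every $g$ has a linear inverse satisfying $\|g^{-1}\|_\diamond\le\Lambda$. The inverse need not be positive. Let $\mathcal C$ be the compact set of such circuits on a given layout. The unknown state is

$$\rho=\mathcal E(\mathbf 1),\qquad \mathcal E\in\mathcal C,\qquad \mathbf 1:=|0\rangle\langle0|^{\otimes n}.$$

Unitary gates have $\Lambda=1$. An arbitrary fault occurring with probability $p<1/2$ allows $\Lambda=1/(1-2p)$, by a Neumann series. Depolarizing noise of any strength $p<1$ allows $\Lambda=(1+p)/(1-p)$.

**Light cones.** Join two qubits if the layout contains a path, forward in time, from the input of one to the output of the other. Distances refer to this *light-cone graph*, and $N_r(S)$ is the set of qubits within distance $r$ of $S$. Put

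$$b=\max_i|N_8(i)|.$$

Always $b\le2^{8(D+1)}$. For nearest-neighbour gates on a $k$-dimensional cubic lattice, $b\le(16D+1)^k$.

**Local energy scale.** A Hermitian $O$ has *local scale* $J>0$ at tilt $\gamma$ if

$$\|e^{\gamma O/2}Pe^{-\gamma O/2}-P\|\le e^{|\gamma|J/2}-1\quad\text{for every single-qubit Pauli }P.\tag{2}$$

Two important classes satisfy (2) at all tilts.

1. Diagonal observables whose energy changes by at most $J$ when one bit is flipped. The matrix in (2) then has at most one nonzero entry per row and column, of the required size.
2. Sums of commuting terms, where the terms touching any one qubit have total norm at most $J/2$. Only those terms enter the conjugation, and the commutator series gives (2).

Every observable satisfies (2) with $J=\Delta$. Our bounds depend on

$$A=\exp\!\big[b\,(1+|\gamma|J+D\log\Lambda)\big],\tag{3}$$

which is bounded independently of $n$ when $D,\Lambda,\gamma,J$ are fixed.

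**A commutative product.** On one qubit, take the operator basis and dual basis

$$(e_0,e_1,e_2,e_3)=\left(|0\rangle\langle0|,\tfrac12\sigma_x,\tfrac12\sigma_y,\tfrac12\sigma_z\right),\qquad (f_0,f_1,f_2,f_3)=(\mathbb I,\sigma_x,\sigma_y,\sigma_z-\mathbb I).$$

For $a\in\{0,1,2,3\}^n$, let $e_a,f_a$ be the tensor products and let $\operatorname{supp}a=\{i:a_i\ne0\}$. Every operator is $X=\sum_a\mathrm{Tr}(f_aX)e_a$. Define a bilinear product by

$$e_a\star e_{a'}=\begin{cases}e_{a+a'}&\text{if the supports are disjoint,}\\0&\text{otherwise.}\end{cases}$$

It is commutative and associative, with unit $\mathbf 1$. The trace is multiplicative and traceless elements are nilpotent. Hence the finite series $\exp_\star$ and $\log_\star$ are inverse bijections between traceless and trace-one operators. This is a density-matrix version of the Kirkwood–Thomas ansatz [13, 14].

Let $\mathcal M$ be the set of $a\ne0$ whose support lies in some $N_6(i)$. Let $\Pi$ be the coordinate projection onto the span of the $e_a$ with $a\in\mathcal M$.

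**The estimator.** In each shot, measure every qubit in an independent, uniformly random Pauli basis. If the observed eigenvectors are $|s_i\rangle$, form the snapshot $\bigotimes_i(3|s_i\rangle\langle s_i|-\mathbb I)$, whose mean is $\rho$ [15]. Let $\bar\rho_1,\bar\rho_2$ be the averages of two independent batches of $m_0$ snapshots. Write $X_S$ for the partial trace of $X$ over the qubits outside $S$.

1. Choose $\mathcal V\in\mathcal C$ minimizing $\sum_i\|(\mathcal V(\mathbf 1)-\bar\rho_1)_{N_7(i)}\|_1^2$.
2. Compute
$$\hat\rho=\mathcal V\Big(\exp_\star\big[\Pi\,\mathcal V^{-1}(\bar\rho_2)\big]\Big).\tag{4}$$
3. Return $\gamma^{-1}\log\mathrm{Tr}(e^{\gamma O}\hat\rho)$, or $0$ if the trace is not positive.

The final estimate is the median of $O(\log(2/\delta))$ independent runs. Step 2 is a multiplicative form of the one-step correction of classical statistics [16]. The map $\mathcal V^{-1}$ is applied only in post-processing.

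## Main results: the shot cost of tilting

Throughout, $\gamma\ne0$, the observable and the bound $\Lambda$ are known, and $C$ is an absolute constant. All proofs are in the Supplemental material.

**Result 1: finite-shot estimation.** *Let $O$ have local scale $J$ at tilt $\gamma$, and let $\rho$ be the output of an unknown $\Lambda$-invertible circuit of depth $D$. Let $0<\varepsilon\le J$ and $0<\delta<1$.*

*(a) If the layout is known, the estimator above returns $L_\gamma(O,\rho)$ within $\varepsilon$, with probability at least $1-\delta$, from at most*

$$A^{C}\,\frac{nJ^2}{\varepsilon^2}\log\frac2\delta\tag{5}$$

*shots.*

*(b) If only the depth is known, then $A^{C}n^2J^2\varepsilon^{-2}\log(2n/\delta)$ shots of the same measurement suffice, with $b$ replaced by $2^{8(D+2)}$ in (3).*

The operator $\hat\rho$ does not depend on $O$ or $\gamma$. By a union bound, one data set serves any $K$ prescribed observables and tilts with common bounds on $J$ and $|\gamma|$, after replacing $\delta$ by $\delta/K$.

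The proof writes the error as a product of commuting local maps applied to the true state. The effect of each map on $Z_\gamma$ is controlled relative to $Z_\gamma$ itself, however small $Z_\gamma$ is. After the correction (4), the systematic error is of order $n/m_0$ and the random error is of order $\sqrt{n/m_0}$.

**Result 2: gradient estimation.** *In the setting of Result 1(a), let the circuit depend on a parameter $\theta_k$ only through one factor $e^{-i\theta_kG}$ inside one gate, where $G$ has eigenvalues $\pm v_k$ with $v_k>0$. Assume that the circuit lies in $\mathcal C$ for all $\theta_k$. Then $\partial_{\theta_k}L_\gamma$ can be estimated within $v_k\varepsilon$, with probability at least $1-\delta$, from the number of shots in (5), taken at three parameter values.*

**Result 3: optimality.** *Let $n=k\ell$ and $O=\operatorname{sgn}(\gamma)J\sum_i|1\rangle\langle1|_i$. Suppose*

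$$0<\varepsilon\le\frac{k(1-e^{-|\gamma|J\ell})}{16|\gamma|},\qquad 0<\delta<\frac14 .$$

*Any joint measurement that estimates $L_\gamma$ within $\varepsilon$, with probability at least $1-\delta$, on all states $(\cos\phi|0^\ell\rangle+\sin\phi|1^\ell\rangle)^{\otimes k}$ needs at least*

$$\frac n\ell\cdot\frac{\sinh^2(|\gamma|J\ell/2)}{8\gamma^2\varepsilon^2}\log\frac1{4\delta}\tag{6}$$

*copies.*

For $\ell=1$ these are product states, available on every layout. The bound is then at least $nJ^2\log(1/(4\delta))/(32\varepsilon^2)$, and it covers all $\varepsilon\le J$ once $n\ge16(1+|\gamma|J)$. In this range, with $\delta\le1/8$ and fixed $D,\Lambda,|\gamma|J$, the worst-case shot complexity on a known layout is therefore

$$\Theta\!\left(\frac{nJ^2}{\varepsilon^2}\log\frac1\delta\right).$$

Depth $D$ suffices to prepare blocks of size $\ell=\Omega(D^k)$ on a lattice of fixed dimension $k$. So for unitary lattice circuits and $|\gamma|J\ge1$, the exponent of the prefactor in (5) has the right order. With unrestricted connectivity one can take $\ell=2^D$, so the doubly exponential dependence on depth is also necessary.

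Finally, $\ell=n$ gives the factor $\sinh^2(|\gamma|\Delta/2)$. Without an assumption on the state, the exponent in (1) can at best be halved.

**Result 4: exponential lower bounds.** *Let $\gamma\le-106$. In each of the following settings there are instances, for infinitely many $n$, on which estimating $L_\gamma$ within $n/100$ with probability $2/3$ requires $e^{\Omega(n)}$ copies. The layout is known in each case.*

*(a) Only computational-basis measurements are allowed. The circuit is unitary of depth $8$, and $O$ is diagonal and 2-local with $J=1$.*

*(b) Arbitrary joint measurements are allowed. The observable is as in (a), and the circuit has depth $8$ but may contain non-invertible channels.*

*(c) Arbitrary joint measurements are allowed. The state is a pure product state, and $O$ is a sum of bounded, non-commuting, 2-local terms on a binary tree.*

The instances in (a) satisfy the hypotheses of Result 1. Their loss is a function of the computational-basis distribution alone. Nevertheless, estimating it takes exponentially many samples of that distribution and only $O(n)$ random Pauli shots.

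## Application: tilted-QAOA on bounded-degree graphs

Consider MaxCut on a connected graph of maximum degree $d$, with $H_C=\sum_{(i,j)\in E}\frac12(Z_iZ_j-\mathbb I)$. Flipping a bit changes the energy by at most $d$, so $J=d$. The spectral width equals the maximum cut, which is at least $(n-1)/2$. An edge colouring implements $p$ rounds of QAOA in depth at most $1+p(d+2)$.

Fix $p$, $d$ and $\gamma$. The bound (1) is then $e^{\Theta(n)}\varepsilon^{-2}\log(1/\delta)$. Results 1 and 2 give $O(n\varepsilon^{-2}\log(2/\delta))$ for the loss and for its derivative in any one gate angle. The guarantee concerns the state that the device actually prepares, including unknown miscalibration and boundedly invertible gate noise.

A computational cost remains. At $p=0$ the state is $|+\rangle^{\otimes n}$, and for $\gamma<0$,

$$o_{\min}\le L_\gamma\le o_{\min}+\frac{n\log2}{|\gamma|},$$

where $o_{\min}$ is the ground energy. Pauli measurements of this state are classically simulable, and bounded-degree MaxCut is NP-hard to approximate within some constant factor [17]. Polynomial-time classical post-processing at every fixed tilt would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

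## Conclusion and outlook

For constant-depth, boundedly invertible circuits of known layout and costs of bounded local scale, a fixed tilt affects only the constant in the optimal shot complexity. The exponential cost of empirical tilting can be removed by changing the measurement, and in general it cannot be removed by processing the same bitstrings differently. These are statements about shots. Our constants are large, and we make no claim about the convergence of training. Natural next steps are to find the best constant in the exponent of (5), to determine the optimal rate for unknown layouts, and to identify useful cases in which (4) can be evaluated efficiently.

# Supplemental material

Write $t=|\gamma|J$ and $\vartheta=\min(1,t)$. Every exponent written $O(1)$ is an absolute constant. Since $A\ge e^b$, absolute constants, powers of $b$, and the factors $e^{O(b)}$, $e^{tb}$ and $\Lambda^{Db}$ are all at most $A^{O(1)}$.

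## A. Locality and tilting

**Lemma 1 (light cones).** *Let $\mathcal F$ be a circuit in $\mathcal C$ or the inverse of one.*

*(i) If a linear map $\Phi$ acts only on $S$, then $\mathcal F\Phi\mathcal F^{-1}$ acts only on $N_1(S)$ and has diamond norm at most $\Lambda^{D|N_1(S)|}\|\Phi\|_\diamond$.*

*(ii) $\mathcal F(X)_S$ depends only on $X_{N_1(S)}$, and $\|\mathcal F(X)_S\|_1\le\Lambda^{D|N_1(S)|}\|X_{N_1(S)}\|_1$.*

*(iii) If $N_1(S)\cap N_1(S')=\emptyset$, then $\rho_{S\cup S'}=\rho_S\otimes\rho_{S'}$.*

*Proof.* For (i), conjugate layer by layer. A gate that misses the current support cancels against its inverse. At most $D|N_1(S)|$ gates remain, and each costs $\|g\|_\diamond\|g^{-1}\|_\diamond\le\Lambda$.

Gates and their inverses preserve the trace. Hence gates outside the backward cone of $S$ disappear under the partial trace, which gives (ii). In (iii), the two backward cones are disjoint and act on a product input. ∎

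**Lemma 2 (local maps under tilting).** *Let $\Phi$ act on $s$ qubits and satisfy $\mathrm{Tr}\circ\Phi=0$. For every state $\rho$,*

$$|\mathrm{Tr}(e^{\gamma O}\Phi(\rho))|\le\vartheta\,(32e^t)^s\,\|\Phi\|_\diamond\,\mathrm{Tr}(e^{\gamma O}\rho).$$

*Proof.* Expand $\Phi(X)=\sum c_{PP'}PXP'$ over the $16^s$ pairs of Pauli strings. The coefficients are the entries of the normalized Choi matrix in the Bell basis, so $|c_{PP'}|\le\|\Phi\|_\diamond$. The trace condition says that $\sum c_{PP'}P'P=0$.

Put $M=e^{\gamma O/2}$ and $\tilde P=MPM^{-1}$. Then

$$\mathrm{Tr}(e^{\gamma O}\Phi(\rho))=\sum_{P,P'}c_{PP'}\,\mathrm{Tr}\big[(\tilde P'^{\dagger}\tilde P-P'P)\,M\rho M\big].$$

By (2), $\tilde P'^\dagger\tilde P$ is a product of at most $2s$ factors, each within $e^{t/2}-1$ of the corresponding single-qubit Pauli. Thus

$$\|\tilde P'^\dagger\tilde P-P'P\|\le e^{ts}-1\le\min(1,ts)\,e^{ts}\le\vartheta(2e^t)^s.$$

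Since $M\rho M$ is positive with trace $\mathrm{Tr}(e^{\gamma O}\rho)$, the claim follows. ∎

Set $\omega=32e^t\Lambda^D$, so that $\omega^b\le A^{O(1)}$, and define

$$\|X\|_\omega=\sum_a|\mathrm{Tr}(f_aX)|\;\omega^{|N_1(\operatorname{supp}a)|}.$$

This norm is submultiplicative for $\star$, and $\|\mathbf 1\|_\omega=1$. Both $\Pi$ and $\mathrm{id}-\Pi$ are contractions.

Say that $X$ *lives on* $S$ if it equals $X_S$ tensored with $|0\rangle\langle0|$ on all other qubits. For operators living on disjoint sets, $\star$ is the tensor product of their nontrivial parts. Since $\sum_{j=0}^3\|f_j\|=5$,

$$\|X\|_\omega\le5^{|S|}\omega^{|N_1(S)|}\|X\|_1\qquad\text{if }X\text{ lives on }S.\tag{7}$$

Now fix any $\mathcal V\in\mathcal C$, and put

$$\sigma=\mathcal V(\mathbf 1),\qquad\xi=\mathcal V^{-1}(\rho),\qquad\lambda(X)=\frac{\mathrm{Tr}[e^{\gamma O}\,\mathcal V(X\star\xi)]}{Z_\gamma}.$$

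**Lemma 3.** *We have $\lambda(\mathbf 1)=1$, and $|\lambda(X)|\le\vartheta\|X\|_\omega$ for traceless $X$.*

*Proof.* The first claim is immediate. For the second, it suffices to take $X=e_a$ with $S=\operatorname{supp}a\ne\emptyset$. The map $\Psi:Y\mapsto e_a\star Y$ traces out $S$ and inserts $\bigotimes_{i\in S}e_{a_i}$. It acts on $S$, has diamond norm one, and has traceless output. Since $\mathcal V(e_a\star\xi)=\mathcal V\Psi\mathcal V^{-1}(\rho)$, Lemmas 1(i) and 2 give $|\lambda(e_a)|\le\vartheta\omega^{|N_1(S)|}$. ∎

We also use a standard count [18]. In a graph of maximum degree at most $\chi$, where $\chi\ge1$, a given vertex lies in at most $(e\chi)^{k-1}$ connected sets of size $k$. Combining this with $\prod_{i\in I}x_i\le|I|^{-1}\sum_{i\in I}x_i^{|I|}$ gives

$$\sum_{I\text{ connected},\ |I|\ge2}\ \prod_{i\in I}x_i\le e\chi\sum_ix_i^2\qquad\text{if }0\le x_i\le\frac1{2e\chi}\text{ for all }i.\tag{8}$$

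## B. The systematic error is quadratic

Let $\tau_i=\|(\sigma-\rho)_{N_7(i)}\|_1$ and $\tau=(\sum_i\tau_i^2)^{1/2}$.

**Proposition 4.** *There is an absolute constant $c$ such that $\tau\le A^{-c}$ implies*

$$\|\log_\star\xi-\Pi\xi\|_\omega\le A^{c}\tau^2.$$

*Proof.* Each smallness condition used below holds once $c$ is a sufficiently large absolute constant.

Let $y_i$ be the operator living on $N_6(i)$ whose marginal there is $(\xi-\mathbf 1)_{N_6(i)}$. Since $\xi-\mathbf 1=\mathcal V^{-1}(\rho-\sigma)$, Lemma 1(ii) and (7) give

$$\|y_i\|_1\le\Lambda^{Db}\tau_i,\qquad\|y_i\|_\omega\le A^{O(1)}\tau_i.\tag{9}$$

*Step 1: an exact expansion.* Let $\mathcal R_i$ reset qubit $i$ to $|0\rangle$. Put $\mathcal W=\mathcal V^{-1}\mathcal E$, so that $\xi=\mathcal W(\mathbf 1)$, and define

$$\mathcal Q_i=\mathcal W(\mathcal R_i-\mathrm{id})\mathcal W^{-1},\qquad\mathcal Q_T=\prod_{i\in T}\mathcal Q_i,\qquad u_T=\mathcal Q_T(\mathbf 1).$$

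The maps $\mathcal Q_i$ commute. By Lemma 1(i), applied twice, $\mathcal Q_T$ acts on $N_2(T)$ and

$$\|\mathcal Q_T\|_\diamond\le2^{|T|}\Lambda^{2D|N_2(T)|}.\tag{10}$$

Thus $u_T$ lives on $N_2(T)$. It is traceless for $T\ne\emptyset$, and

$$u_{T\cup T'}=u_T\star u_{T'}\qquad\text{if }\operatorname{dist}(T,T')>4.\tag{11}$$

Resetting all qubits sends every trace-one operator to $\mathbf 1$. Therefore

$$\sum_{T\subseteq[n]}u_T=\Big[\prod_i(\mathrm{id}+\mathcal Q_i)\Big](\mathbf 1)=\mathcal W\Big[\prod_i\mathcal R_i\Big]\mathcal W^{-1}(\mathbf 1)=\xi.\tag{12}$$

Moreover $\mathcal Q_i(\xi)=0$, so $u_{\{i\}}=-\mathcal Q_i(\xi-\mathbf 1)$. Resetting the qubits outside $N_6(i)$ commutes with $\mathcal Q_i$ and fixes $u_{\{i\}}$. Hence $u_{\{i\}}=-\mathcal Q_i(y_i)$, and

$$\|u_{\{i\}}\|_1\le A^{O(1)}\tau_i.\tag{13}$$

*Step 2: bounds on the terms.* Call a nonempty set *$r$-connected* if it is connected when points at distance at most $r$ are joined. A *polymer* is a 4-connected set. For each polymer $T$, fix a maximal subset $I(T)\subseteq T$ whose points have pairwise distance greater than $4$. Then $T\subseteq N_4(I(T))$, and $I(T)$ is 12-connected. Call $T$ *small* if $|I(T)|=1$ and *large* otherwise. Put

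$$w_T=2^{|N_4(T)|}\|u_T\|_\omega,\qquad\mu_j=\sum_{\text{polymers }T\ni j}w_T.$$

Suppose $I(T)=I$. Then $u_T=\mathcal Q_{T\setminus I}(u_I)$, and (11) gives $\|u_I\|_1=\prod_{i\in I}\|u_{\{i\}}\|_1$. The set $N_4(T)\subseteq N_8(I)$ has at most $b|I|$ points, and at most $2^{b|I|}$ polymers have $I(T)=I$. So (7), (10) and (13) yield

$$\sum_{T:\,I(T)=I}|T|\,w_T\le\prod_{i\in I}(B\tau_i)\qquad\text{for some }B\le A^{O(1)}.$$

Apply (8) to the graph joining points at distance at most 12, which has degree at most $b^2$. This gives

$$\sum_{T\text{ large}}|T|\,w_T\le A^{O(1)}\tau^2.\tag{14}$$

Small polymers contribute at most $B\sum_{i\in N_4(j)}\tau_i$ to $\mu_j$. As a vector in $j$, this contribution has Euclidean norm at most $bB\tau$. The contribution of large polymers has $\ell_1$ norm bounded by (14). Consequently

$$\sum_j\mu_j^2\le A^{O(1)}\tau^2,\qquad\text{and in particular }\mu_j\le\tfrac12\text{ for all }j.\tag{15}$$

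*Step 3: the logarithm.* We adapt Dobrushin's induction for polymer models [19]. For $U\subseteq[n]$, let $\Xi_U$ be the sum of $u_T$ over all subsets $T\subseteq U$. It has trace one, so it is $\star$-invertible. For $i\in U$ put

$$r_{U,i}=\Xi_U\star\Xi_{U\setminus i}^{-1}-\mathbf 1.$$

Splitting off the 4-connected component of $i$ and using (11), we obtain

$$r_{U,i}=\sum_{\text{polymers }T:\ i\in T\subseteq U}u_T\star q_T,\qquad q_T=\Xi_{U\setminus N_4(T)}\star\Xi_{U\setminus i}^{-1}.\tag{16}$$

We claim that $\|r_{U,i}\|_\omega\le\mu_i$, and argue by induction on $|U|$. Remove the points $j\in(U\setminus i)\cap N_4(T)$ one at a time. This writes $q_T$ as a product of factors $(\mathbf 1+r_{U',j})^{-1}$ with $|U'|<|U|$, one for each such $j$. The product is empty when $|U|=1$. By the induction hypothesis and (15), each factor has norm at most $2$ and is within $2\mu_j$ of $\mathbf 1$. Hence

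$$\|q_T\|_\omega\le2^{|N_4(T)|},\qquad\|q_T-\mathbf 1\|_\omega\le2^{|N_4(T)|}\sum_{j\in N_4(T)}\mu_j.\tag{17}$$

The first bound and (16) complete the induction.

By (12), $\log_\star\xi=\sum_i\log_\star(\mathbf 1+r_{[i],i})$, where $[i]=\{1,\dots,i\}$. For traceless $r$ with $\|r\|_\omega\le1/2$ we have

$$\|\log_\star(\mathbf 1+r)-r\|_\omega\le\|r\|_\omega^2.\tag{18}$$

Each polymer occurs in (16) for exactly one pair $([i],i)$, namely $i=\max T$. Therefore

$$\begin{aligned}\Big\|\log_\star\xi-\sum_{\text{polymers }T}u_T\Big\|_\omega&\le\sum_i\mu_i^2+\sum_Tw_T\sum_{j\in N_4(T)}\mu_j\\&\le\sum_i\mu_i^2+\sum_j\mu_j\sum_{i\in N_4(j)}\mu_i\ \le\ (1+b)\sum_i\mu_i^2.\end{aligned}$$

If $T$ is small, then $u_T$ is traceless and lives on some $N_6(i)$, so $\Pi u_T=u_T$. Together with (14) and (15), this shows

$$\|(\mathrm{id}-\Pi)\log_\star\xi\|_\omega\le A^{O(1)}\tau^2.\tag{19}$$

*Step 4: the local coefficients.* Resetting all qubits outside $N_6(i)$ is a unital $\star$-homomorphism. It preserves the coefficient of every $e_a$ supported in $N_6(i)$, and it sends $\xi$ to $\mathbf 1+y_i$. For such $a\ne0$, the coefficient of $e_a$ in $\log_\star\xi-\xi$ therefore equals its coefficient in $\log_\star(\mathbf 1+y_i)-y_i$. By (9) and (18),

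$$\|\Pi(\log_\star\xi-\xi)\|_\omega\le\sum_i\|y_i\|_\omega^2\le A^{O(1)}\tau^2.$$

Adding (19) proves the proposition. ∎

## C. Proofs of the upper bounds

### 1. Products of locally dependent errors

The next lemma uses the colouring and Hölder argument familiar from [20].

**Lemma 5.** *Let $(h_a)$ be real mean-zero random variables indexed by the $K$ vertices of a graph whose closed neighbourhoods have size at most $\chi$. Assume that any two disjoint subfamilies with no edge between them are independent, and that $\|h_a\|_{L^{2\chi}}\le s\le1/(4e\chi)$. With $h_F=\prod_{a\in F}h_a$,*

$$\sum_{F,F'\ne\emptyset}|\mathbb E\,h_Fh_{F'}|\le\exp(4e\chi Ks^2)-1.$$

*Proof.* Replace each vertex by two adjacent copies carrying the same variable, and join all copies of adjacent vertices. The new graph has $2K$ vertices and degree less than $2\chi$. Pairs $(F,F')$ correspond to its vertex subsets.

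The expectation attached to a subset factorizes over its connected components, and it vanishes if some component is a single vertex. Colour the graph properly with $2\chi$ colours. Variables of one colour are mutually independent, so Hölder's inequality across the colours gives $\mathbb E|h_I|\le s^{|I|}$ for every vertex set $I$. The sum is therefore at most

$$\prod_{I\text{ connected},\ |I|\ge2}(1+s^{|I|})-1,$$

and (8) finishes the proof. ∎

### 2. Proof of Result 1(a)

Put $\eta=\varepsilon/J\le1$ and $m_0=\lceil A^{C_0}n/\eta^2\rceil$, where $C_0$ is a sufficiently large absolute constant.

*First batch.* Each single-qubit factor of a snapshot has eigenvalues $2$ and $-1$. Thus, for $|S|\le b$,

$$\mathbb E\|(\bar\rho_1-\rho)_S\|_1^2\le2^b\,\mathbb E\|(\bar\rho_1-\rho)_S\|_2^2\le10^b/m_0.$$

The true circuit is a candidate in step 1 of the estimator, so the triangle inequality gives $\mathbb E\tau^2\le4\cdot10^bn/m_0$. By Markov's inequality and Proposition 4, with probability at least $7/8$,

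$$\|\log_\star\xi-\Pi\xi\|_\omega\le\eta/8.$$

Condition on such a first batch, and set $Y=\exp_\star(\Pi\xi-\log_\star\xi)$. Then $Y$ has trace one, $\|Y-\mathbf 1\|_\omega\le\eta/4$, and $\|Y\|_\omega\le2$.

*Second batch.* For $a\in\mathcal M$ let

$$g_a=\mathrm{Tr}\big[f_a\,\mathcal V^{-1}(\bar\rho_2-\rho)\big].$$

These variables are real and have mean zero. Since $e_a\star e_a=0$, definition (4) becomes

$$\mathcal V^{-1}(\hat\rho)=\xi\star Y\star\prod_{a\in\mathcal M}(\mathbf 1+g_ae_a),$$

where the product is taken with $\star$. Write $g_F=\prod_{a\in F}g_a$, and let $e_F$ be the $\star$-product of the $e_a$ with $a\in F$. Then

$$\frac{\mathrm{Tr}(e^{\gamma O}\hat\rho)}{Z_\gamma}=1+\lambda(Y-\mathbf 1)+R,\qquad R=\sum_{\emptyset\ne F\subseteq\mathcal M}g_F\,\lambda(Y\star e_F).\tag{20}$$

Lemma 3 gives

$$|\lambda(Y-\mathbf 1)|\le\vartheta\eta/4,\qquad|\lambda(Y\star e_F)|\le2\vartheta\,\omega^{b|F|}.$$

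We apply Lemma 5 to $h_a=\omega^bg_a$. Join $a$ and $a'$ when their supports are at distance at most $4$. By Lemma 1(ii), $g_a$ depends only on the bases and outcomes on $N_1(\operatorname{supp}a)$. Lemma 1(iii) then gives the required independence.

There are at most $4^bn$ indices. If $\operatorname{supp}a\subseteq N_6(i)$, every neighbour of $a$ is supported in some $N_6(i')$ with $i'\in N_{16}(i)$. So we may take $\chi=b^24^b$.

By Lemma 1(ii), $g_a$ is the centred average of $m_0$ independent variables bounded by $(6\Lambda^D)^b$. Hoeffding's inequality gives

$$\|h_a\|_{L^{2\chi}}\le O(\sqrt\chi)\,\frac{(6\omega\Lambda^D)^b}{\sqrt{m_0}}\le\frac{A^{O(1)}}{\sqrt{m_0}}.$$

For large enough $C_0$, Lemma 5 applies and yields

$$\mathbb E|R|^2\le4\vartheta^2\big[\exp(A^{O(1)}n/m_0)-1\big]\le\vartheta^2\eta^2/128.$$

Hence $|R|\le\vartheta\eta/4$ with conditional probability at least $7/8$.

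With probability at least $3/4$, the ratio in (20) is therefore within $\vartheta\eta/2\le1/2$ of one. Its logarithm then has modulus at most $\vartheta\eta\le|\gamma|\varepsilon$, so the run has error at most $\varepsilon$. The median of $O(\log(2/\delta))$ runs fails with probability at most $\delta$. ∎

### 3. Proof of Result 1(b)

Take $b=2^{8(D+2)}$, $\eta=\varepsilon/J$ and $\kappa=\eta/(A^{C_0}n)$. There are at most $(4n)^b$ Pauli strings of weight at most $b$, and their single-shot estimates are bounded by $3^b$. By Hoeffding's inequality and a union bound, the average $\bar\rho$ of $A^{O(1)}\kappa^{-2}\log(2n/\delta)$ snapshots satisfies

$$\max_{|S|\le b}\|(\bar\rho-\rho)_S\|_1\le\kappa$$

with probability at least $1-\delta$. Choose a $\Lambda$-invertible circuit $\mathcal V$, on any depth-$D$ layout, whose output $\sigma$ minimizes the same distance to $\bar\rho$. Return $L_\gamma(O,\sigma)$.

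Sections A and B use only that the graph contains the light-cone edges of both $\mathcal E$ and $\mathcal V$, and that its balls of radius 8 have at most $b$ points. The union of the two light-cone graphs has these properties, and in it $\tau_i\le2\kappa$. Proposition 4 and (9) give

$$\|\log_\star\xi\|_\omega\le\sum_i\|y_i\|_\omega+A^c\tau^2\le A^{O(1)}n\kappa\le\eta/4.$$

By Lemma 3, the ratio $\mathrm{Tr}(e^{\gamma O}\sigma)/Z_\gamma=\lambda(\exp_\star(-\log_\star\xi))$ is within $\vartheta\eta/2$ of one. We conclude as in part (a). ∎

### 4. Proof of Result 2

Let $\rho^\pm$, $Z^\pm_\gamma$ and $L^\pm_\gamma$ refer to the parameter values $\theta_k\pm\pi/(4v_k)$. As a function of $\theta_k$, $Z_\gamma$ is a constant plus a sinusoid of frequency $2v_k$. So the shift rule of [5] also holds with fixed noise:

$$\partial_{\theta_k}L_\gamma=\frac{v_k}\gamma\cdot\frac{Z_\gamma^+-Z_\gamma^-}{Z_\gamma}=\frac{v_k}{\gamma}\Big(e^{\gamma(L_\gamma^+-L_\gamma)}-e^{\gamma(L_\gamma^--L_\gamma)}\Big).\tag{21}$$

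Let $g$ and $g^\pm$ be the original and shifted gates, and let $\mathcal F\in\mathcal C$ consist of the later layers, preceded by identity gates. Then

$$\rho^\pm-\rho=\mathcal F(g^\pm g^{-1}-\mathrm{id})\mathcal F^{-1}(\rho).$$

Lemmas 1(i) and 2 give $Z_\gamma^\pm/Z_\gamma\le A^{O(1)}$.

Use Result 1(a) to estimate each of the three losses within $\varepsilon'\le J$, with failure probability $\delta/3$, and substitute in (21). The error is at most

$$\frac{v_k}{|\gamma|}A^{O(1)}\big(e^{2|\gamma|\varepsilon'}-1\big)\le v_kA^{O(1)}\varepsilon'.$$

Taking $\varepsilon'=\varepsilon/A^{C_1}$ for a large absolute constant $C_1$ proves the result. ∎

## D. Proofs of the lower bounds

### 1. Proof of Result 3

Put $x=|\gamma|J\ell$. Then $\gamma L_\gamma=kf(\phi)$, where $f(\phi)=\log(\cos^2\phi+e^x\sin^2\phi)$. With $y=e^{x/2}\tan\phi$,

$$f'(\phi)=4\sinh(x/2)\,\frac y{1+y^2}\ge\frac85\sinh(x/2)\qquad\text{for }\tfrac12\le y\le1.$$

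The corresponding interval of angles has length at least $e^{-x/2}/4$. The assumption on $\varepsilon$ says exactly that

$$h:=\frac{2|\gamma|\varepsilon}{k\sinh(x/2)}\le\frac{e^{-x/2}}4.$$

Choose two angles in the interval at distance $h$. Their losses differ by at least $16\varepsilon/5>2\varepsilon$, so the estimator distinguishes the two states with error at most $\delta$.

The squared overlap of $m$ copies is $\cos^{2km}h\ge e^{-2kmh^2}$, since $h\le1/4$. By Helstrom's bound, two equally likely pure states with squared overlap $F$ cannot be distinguished with error below $(1-\sqrt{1-F})/2\ge F/4$. Hence $2kmh^2\ge\log(1/(4\delta))$, which is (6). ∎

### 2. Proof of Result 4(a) and (b)

The circuit below resembles the intermediate state of decoded quantum interferometry [21], with added flag qubits. Global parities hidden in constant-depth states also appear in [22].

We use Gallager's theorem [23]. There is $\alpha>0$ such that, for infinitely many even $\nu$, some $H\in\mathbb F_2^{(\nu/2)\times\nu}$ has three ones per column, six ones per row, and no nonzero kernel vector of weight below $\alpha\nu$.

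Take $\nu$ flag qubits, $\nu$ data qubits and $\nu/2$ syndrome qubits, so that $n=5\nu/2$. Let $q=1/100$. For $v\in\mathbb F_2^\nu$, prepare the $j$th flag–data pair in

$$\sqrt{1-q}\,|0\rangle|0\rangle+\sqrt q\,|1\rangle\frac{|0\rangle+(-1)^{v_j}|1\rangle}{\sqrt2}.$$

Next compute $Hy$ into the syndrome register, where $y$ is the data string. This takes six layers of CNOT gates, by bipartite edge colouring. Finally, apply a Hadamard gate to each data qubit. The circuit has depth 8, and its layout does not depend on $v$.

Measure in the computational basis. The set $F$ of raised flags contains each index independently with probability $q$. Given $F$, the data outcome $x$ and syndrome $s$ have probability

$$2^{-\nu-|F|}\Big|\sum_{\operatorname{supp}y\subseteq F,\ Hy=s}(-1)^{y\cdot(x+v)}\Big|^2.\tag{22}$$

*The distributions are exponentially close.* If $F$ contains the support of no nonzero kernel vector, the sum in (22) has at most one term, and (22) does not depend on $v$.

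Join two columns of $H$ when they share a row. This graph has degree at most 15. Each connected component of the support of a kernel vector is itself the support of a kernel vector. So in the remaining case $F$ contains a connected set of size $k=\lceil\alpha\nu\rceil$. This has probability at most

$$\nu(15e)^{k-1}q^k\le\nu2^{-\alpha\nu}.$$

The outcome distributions for any two choices of $v$ are thus within $\nu2^{-\alpha\nu}$ in total variation.

*The losses are far apart.* Let $O$ count the indices $j$ at which the flag–data outcome differs from $(1,0)$. It is diagonal and 2-local, with $J=1$. Summing (22) over $s$ gives

$$\Pr(x\mid F)=2^{-\nu}\sum_{\operatorname{supp}z\subseteq F,\ Hz=0}(-1)^{z\cdot(x+v)}.\tag{23}$$

For $v=0$, the zero-energy event $F=[\nu]$, $x=0$ has probability at least $(q/2)^\nu$. For $\gamma\le-106$ this gives

$$L_\gamma\le\frac{\nu\log200}{|\gamma|}\le\frac\nu{20}.$$

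The row space of $H$ has at most $2^{\nu/2}$ elements, and a Hamming ball of radius $\nu/10$ has at most $2^{0.47\nu}$. So some $v$ is at distance greater than $\nu/10$ from the row space. For this $v$, expression (23) vanishes unless $x+v$ agrees on $F$ with a vector $w$ of the row space. In that case $v_j=w_j$ at every index with outcome $(1,0)$. Every possible outcome therefore has energy greater than $\nu/10$, and so $L_\gamma>\nu/10$.

The two losses differ by more than $\nu/20=n/50$. An estimator with error $n/100$ and success probability $2/3$ distinguishes the two distributions, which forces $m\nu2^{-\alpha\nu}\ge1/3$. This proves (a).

For (b), compose the last layer with complete dephasing of every qubit. The two output states are now diagonal, with the distributions above as their diagonals. Any joint measurement is then a randomized function of computational-basis samples, and the same bound applies. ∎

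### 3. Proof of Result 4(c)

The example exploits the rapid imaginary-time growth of local operators on trees [24]. Take a complete binary tree with $n=2^r-1$ vertices, and let $\pi(i)$ be the parent of $i$. Put $O=-K$, where

$$K=\sum_i|1\rangle\langle1|_i+\sum_{i\ne\mathrm{root}}|1\rangle\langle1|_{\pi(i)}\,\sigma_x^{(i)}.$$

The matrix $K$ is symmetric with nonnegative entries, and $K|0^n\rangle=0$. So $|0^n\rangle$ has loss zero.

Let $|z\rangle$ be the basis state in which only the root equals one. Number the levels from the leaves, so that level $k$ has $2^{r-k}$ vertices. Suppose that level $k+1$ is all ones and level $k$ is all zeros. The matrix element of $e^{sK}$ that flips exactly level $k$ is then at least $s^{2^{r-k}}$, by summing over the orders of the flips in the Taylor series.

Use $s=2^{-k}$ for $k=r-1,\dots,1$. These times sum to less than one, and the exponential for the remaining time dominates the identity entrywise. Hence

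$$\langle1^n|e^K|z\rangle\ge2^{-\sum_{k\ge1}k2^{r-k}}=4^{-(n+1)}.$$

Put $\beta=|\gamma|$. Since $\langle1^n|K|1^n\rangle=n$,

$$\langle z|e^{\beta K}|z\rangle\ge\langle1^n|e^K|z\rangle^2\,e^{(\beta-2)n}\ge16^{-(n+1)}e^{(\beta-2)n}\ge e^{(\beta-8)n}.$$

The product state $\sqrt{1-e^{-n}}\,|0^n\rangle+e^{-n/2}|z\rangle$ therefore has $Z_\gamma\ge e^{(\beta-9)n}$, and so $L_\gamma\le-n/2$. The squared overlap between $m$ copies of this state and $m$ copies of $|0^n\rangle$ is at least $1-me^{-n}$. By Helstrom's bound, distinguishing them with probability $2/3$ requires $m\ge e^n/9$. ∎
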